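\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}

\title{Neyman-Pearson classification: the exact minimax loss of power\\ in sparse linear discriminant analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Neyman-Pearson (NP) classifier must keep its type I error below $\alpha$ with probability $1-\delta$, and it is then judged by its type II error. For the linear discriminant analysis (LDA) model with an $s$-sparse direction in $\mathbb{R}^d$, \citet{tong2020} proved NP oracle inequalities with an excess type II error bound no smaller than order $n^{-1/4}$, under irrepresentability, minimum signal and detection conditions. We remove these conditions and find the minimax excess type II error, including its constant. With class sizes $n_0,n_1$, total size $n$ and Mahalanobis distance $\Delta$, its $(1-\gamma)$-quantile is asymptotically
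\[
\varphi(\Delta-z_\alpha)\left\{(z_\delta+z_\gamma)\sqrt{\frac1{n_0}+\frac{z_\alpha^2}{2n}}+\frac{s\log(ed/s)}{\Delta}\left(\frac1{n_0}+\frac1{n_1}+\frac{\Delta^2}{n}\right)\right\},
\]
where $\varphi$ is the standard normal density and $z_p$ is its upper $p$-quantile. The covariance matrix and the ratio $n_0/n_1$ are arbitrary, and the lower bound covers all classifiers. The bound is attained by a sequential classifier that uses almost every observation for both the direction and the threshold. Its type I error guarantee holds in finite samples under every LDA model, sparse or not. We also obtain a faster rate for the original \texttt{NP-sLDA} classifier and show how its sample split inflates the constant.
\end{abstract}

\section{Introduction}

In many binary classification problems one kind of mistake is much more serious than the other: overlooking a tumor is worse than ordering a needless test. Code the class that must be protected as $0$. The \textit{type I error} of a classifier is the probability that it mislabels a class $0$ observation, and the \textit{type II error} is the corresponding probability for class $1$. The \textit{Neyman-Pearson (NP) paradigm} \citep{cannon2002,scott2005} minimizes the second error subject to a bound $\alpha$ on the first. Its usual theoretical criterion is a pair of \textit{NP oracle inequalities} \citep{rigollet2011}. With high probability, the type I error should be at most $\alpha$ and the type II error should be close to that of the best level-$\alpha$ classifier.

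\citet{tong2020} established such inequalities under the sparse linear discriminant analysis (LDA) model. Their \texttt{NP-sLDA} classifier fits the lasso direction of \citet{mai2012}, with penalty $\lambda_1$, on a training sample whose smaller class has size $N'$. It then sets a threshold by applying the NP umbrella algorithm \citep{tong2018} to $n_0'$ left-out class $0$ observations. In its most favorable case, their main theorem bounds the excess type II error by a multiple of
\begin{equation}\label{eq:old}
(n_0')^{-1/4}+(\lambda_1s)^2\sqrt{N'}+\exp(-\sqrt{N'}).
\end{equation}
The theorem needs an irrepresentability condition, a lower bound on the nonzero coefficients, and a detection condition that they verified for $s\le2$.

Several papers have continued this line. \citet{liu2025} extended the analysis to tensor LDA and verified the detection condition there in general. \citet{wang2024} avoided the sample split when $d<n$ and the class sizes are comparable. Their classifier violates the type I constraint with probability $\delta+o(1)$, and when $d/n\to0$ its excess type II error is $O(d/n+n^{-1/2+\epsilon})$. \citet{huang2026} obtained asymptotic control without a held-out sample in fixed dimension, with no Gaussian assumption. For the overall classification error, \citet{cai2019} showed that the minimax rate in sparse LDA is $s\log d/n$. These results do not determine how much power an NP classifier has to lose.

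In this work we determine that loss up to a factor $1+o(1)$. It is the sum of a threshold term and a direction term, \emph{each computed at the full sample size} (Theorems \ref{thm:upper} and \ref{thm:lower}). So no classifier can hide one cost inside the other, yet the two tasks need not compete for data. This remains true when the type I guarantee is required to hold in finite samples and without sparsity. To attain the bound, we let each small batch of data first evaluate the current direction and then update it.

The construction draws on several existing ideas. Evaluating before updating is the principle behind progressive validation \citep{blum1999}, online-to-batch bounds \citep{cesa2004} and the online estimator of \citet{luedtke2016}. Our direction is a progressive mixture \citep{catoni2004,juditsky2008} with a sparsity prior in the style of \citet{rigollet2011b}. The direction term is an analogue of the constant $2s\log(d/s)$ in sparse estimation \citep{donoho1992,guo2024}, and our lower bound uses the block prior from that literature \citep{johnstone2019}. The variance in the threshold term already appears in the fixed-dimensional classifier of \citet{wang2024}. Our contribution is the finite-sample thresholding rule, together with the proof that the sum of the two terms is attainable and cannot be improved.

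Section \ref{sec:setup} fixes the model. Section \ref{sec:construct} builds the classifier and proves its type I guarantee. Section \ref{sec:theory} gives the oracle inequalities and the matching lower bound. Section \ref{sec:split} returns to \texttt{NP-sLDA}, and Section \ref{sec:disc} discusses limitations. Auxiliary results and the longer proofs are in the appendices.

\section{Notations and model setup}\label{sec:setup}

Let $X\in\mathbb{R}^d$ have label $Y\in\{0,1\}$. A classifier is a measurable map $\phi:\mathbb{R}^d\to[0,1]$, giving the probability of predicting $1$. Its type I and type II errors are $R_0(\phi)=\E[\phi(X)\mid Y=0]$ and $R_1(\phi)=\E[1-\phi(X)\mid Y=1]$. For a trained classifier these are random variables, and $\p(R_0(\hat\phi)>\alpha)$ is called the violation rate.

Under the LDA model, $(X\mid Y=y)\sim\cN(\mu^y,\Sigma)$ with $\Sigma$ positive definite. We observe independent samples of fixed sizes $n_0$ and $n_1$ from the two classes. Put $n=n_0+n_1$ and $N=n_0\wedge n_1$. Write $\|b\|_M^2=b^\top Mb$, and let
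\[
\mu_d=\mu^1-\mu^0,\qquad \beta=\Sigma^{-1}\mu_d,\qquad \Delta=\|\beta\|_\Sigma,\qquad A=\{j:\beta_j\ne0\}.
\]
Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and $z_p=\Phi^{-1}(1-p)$. We fix $\alpha\in(0,1/2]$ and $\delta,\gamma>0$ with $\delta+\gamma<1$, so that $z_\delta+z_\gamma>0$. We abbreviate $z=z_\alpha$. By the Neyman-Pearson Lemma, the level-$\alpha$ NP oracle is
\[
\phi^*_\alpha(x)=\1(\beta^\top x>\beta^\top\mu^0+z\Delta),\qquad R_1(\phi^*_\alpha)=\Phi(z-\Delta).
\]

For fixed $0<\Delta_-<\Delta_+<\infty$, the parameter space is
\[
\Theta_s=\{\theta=(\mu^0,\mu^1,\Sigma):\ |A|\le s,\ \Delta_-\le\Delta\le\Delta_+\}.
\]
It places no restriction on the eigenvalues of $\Sigma$. Our results are expressed through
\[
H=s\log\frac{ed}{s},\qquad v=\sqrt{\frac1{n_0}+\frac{z^2}{2n}},\qquad \kappa=\frac1{n_0}+\frac1{n_1}+\frac{\Delta^2}{n},
\]
and
\begin{equation}\label{eq:rho}
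\rho=\rho(\theta)=\varphi(\Delta-z)\left\{(z_\delta+z_\gamma)\,v+\frac{\kappa H}{\Delta}\right\}.
\end{equation}
The letters $c,C$ denote positive constants that depend only on the fixed quantities. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. For a random variable, $\|\cdot\|_{\psi_1}$ is the sub-exponential norm.

\section{Constructing a sequential NP classifier}\label{sec:construct}

The classifier has one tuning parameter $\eps\in(0,1/5]$, and we require $\eps N\ge4$. Divide the data into three \emph{blocks} and $K=\lfloor\eps N\rfloor$ \emph{batches}. From class $y$, each block receives $\lfloor\eps n_y\rfloor$ observations and each batch receives $m_y=\lfloor(1-3\eps)n_y/K\rfloor\ge2$. Leftover observations are ignored. The pooled sample covariance matrix has $\nu_0=\lfloor\eps n_0\rfloor+\lfloor\eps n_1\rfloor-2\ge6$ degrees of freedom in a block, and $\nu=m_0+m_1-2$ in a batch. Note that
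\begin{equation}\label{eq:sizes}
(1-4\eps)n_y\le Km_y\le n_y,\qquad (1-5\eps)n\le K\nu\le n.
\end{equation}

The first block is a pilot sample, with mean difference $\tilde\mu_d$ and pooled covariance $\widetilde\Sigma$. The other two blocks supply pooled covariances $\Sigma'$ and $\Sigma''$. Batch $k$ has class $0$ mean $\hat\mu^0_k$, mean difference $\hat\mu_{d,k}$ and pooled covariance $\widehat\Sigma_k$.

\subsection{Estimating the direction}\label{sec:direction}

The vector $\beta$ minimizes $L(b)=\frac12\|b\|_\Sigma^2-b^\top\mu_d=\frac12\|b-\beta\|_\Sigma^2-\frac12\Delta^2$. Its pilot and batch versions are
\[
\widetilde L(b)=\tfrac12\|b\|_{\widetilde\Sigma}^2-b^\top\tilde\mu_d,\qquad L_k(b)=\tfrac12\|b\|_{\widehat\Sigma_k}^2-b^\top\hat\mu_{d,k}.
\]

We first use the pilot to list candidates. Let $\bar s$ be the largest $j\le d$ with $j\log(ed/j)\le\eps^{10}N$, or $1$ if there is none. For each $S\subset\{1,\dots,d\}$ of size $j\in[1,\bar s]$ and each $x\in\mathbb{Z}^j$ with $\|x\|_2\le\sqrt j/\eps$, define a vector $b'$ supported on $S$ and a candidate $b$ by
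\begin{equation}\label{eq:cand}
b'_S=\widetilde\Sigma_{SS}^{-1}\tilde\mu_{d,S}+N^{-1/2}\,\widetilde\Sigma_{SS}^{-1/2}x,\qquad b=\frac{b'^\top\tilde\mu_d}{\|b'\|^2_{\widetilde\Sigma}}\,b'.
\end{equation}
Pairs $(S,x)$ with $b'=0$ are omitted, and candidates are counted with multiplicity. Give the candidate the weight $\pi(b)=2^{-j}\binom dj^{-1}(\eps/5)^j$. A volume comparison bounds the number of admissible $x$ by $\{\sqrt{2\pi e}\,(1/\eps+1/2)\}^j\le(5/\eps)^j$, so the weights sum to at most one.

Let $\widetilde L_{\min}\le0$ be the minimum of $\widetilde L$ over the candidates. Let $\mathcal B$ consist of the candidates with $\widetilde L(b)\le\widetilde L_{\min}+\eps^4$, and set
\[
\widetilde\Delta^2=-2\widetilde L_{\min},\qquad \lambda=\frac{1-\eps}{1/m_0+1/m_1+\widetilde\Delta^2/\nu}.
\]
For $k=1,\dots,K$, define probability weights on $\mathcal B$ and their mean by
\begin{equation}\label{eq:bk}
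w_k(b)\propto\pi(b)\exp\Big\{-\lambda\sum_{i<k}L_i(b)\Big\},\qquad b_k=\sum_{b\in\mathcal B}w_k(b)\,b.
\end{equation}
If $b_k=0$, replace it by the first coordinate vector.

\subsection{Estimating the threshold from the same batches}\label{sec:threshold}

Call nonzero vectors $b_1,\dots,b_K$ \emph{predictable} if each $b_k$ is a function of the pilot and of batches $1,\dots,k-1$. The rule below applies to any predictable sequence, including \eqref{eq:bk}. Put
\[
u_k=\frac{b_k}{\|b_k\|_{\Sigma'}},\qquad \bar u=\frac1K\sum_{k=1}^Ku_k,\qquad \widehat V=\frac1K\sum_{k=1}^K\|u_k-\bar u\|_{\Sigma''}^2.
\]
Our scoring function is $\bar u^\top x$. To calibrate it, consider
\begin{equation}\label{eq:pivot}
U=\frac{G}{\sqrt{Km_0}}+\frac z2\left(\frac{\chi^2_{K\nu}}{K\nu}-1\right),\qquad v_*^2=\operatorname{Var}(U)=\frac1{Km_0}+\frac{z^2}{2K\nu},
\end{equation}
where $G\sim\cN(0,1)$ is independent of the chi-squared variable. The law of $U$ is known. Define $t$ by $\p(U<-t)=(1-2\eps)\delta$, and let
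\[
e_0=\E\left(\frac{\nu_0}{\chi^2_{\nu_0}}-1\right)^2=\frac{2\nu_0+8}{(\nu_0-2)(\nu_0-4)},\qquad \omega=\sqrt{\frac{e_0}{\eps\delta}}.
\]
The threshold and the classifier are
\begin{equation}\label{eq:thr}
\widehat C_\alpha=\frac1K\sum_{k=1}^K\Big\{u_k^\top\hat\mu^0_k+\frac z2\big(1+\|u_k\|^2_{\widehat\Sigma_k}\big)\Big\}-\frac{z\widehat V}{2(1+\omega)}+t+\omega v_*,\qquad
\hat\phi_\alpha(x)=\1(\bar u^\top x>\widehat C_\alpha).
\end{equation}
With the directions \eqref{eq:bk}, we call this classifier \texttt{NP-seqLDA}.

\begin{proposition}\label{prop:valid}
Under every LDA model, in every dimension, and for every predictable sequence, the classifier \eqref{eq:thr} satisfies $\p(R_0(\hat\phi_\alpha)>\alpha)\le\delta$.
\end{proposition}

\begin{proof}
Let $\sigma_k=\|u_k\|_\Sigma$. Since $b_k$ is independent of $\Sigma'$, we have $\sigma_k^2\sim\nu_0/\chi^2_{\nu_0}$. Hence
\begin{equation}\label{eq:sigma}
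\E(\sigma_k-1)^2\le\E(\sigma_k^2-1)^2=e_0.
\end{equation}
Write $u_k^\top(\hat\mu_k^0-\mu^0)=\sigma_kG_k/\sqrt{m_0}$ and $\|u_k\|^2_{\widehat\Sigma_k}=\sigma_k^2(1+F_k)$. Given the blocks and the earlier batches, $G_k\sim\cN(0,1)$ and $1+F_k\sim\chi^2_\nu/\nu$ are independent. The pairs $(G_k,F_k)$ are therefore i.i.d. Define
\[
U=\frac1K\sum_k\Big\{\frac{G_k}{\sqrt{m_0}}+\frac z2F_k\Big\},\qquad
U'=\frac1K\sum_k\Big\{(\sigma_k-1)\frac{G_k}{\sqrt{m_0}}+\frac z2(\sigma_k^2-1)F_k\Big\}.
\]
Then $U$ has exactly the law \eqref{eq:pivot}. The terms of $U'$ are martingale differences, so $\E U'^2\le e_0v_*^2$.

Let $V=K^{-1}\sum_k\|u_k-\bar u\|_\Sigma^2=K^{-1}\sum_k\sigma_k^2-\|\bar u\|_\Sigma^2$. The $u_k$ are independent of $\Sigma''$. Given the $u_k$, Minkowski's inequality bounds the mean of $(\widehat V-V)^2$ by $2V^2/\nu_0\le e_0V^2$. By Chebyshev's inequality,
\begin{equation}\label{eq:cheb}
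\p(|U'|>\omega v_*)\le\eps\delta,\qquad \p(|\widehat V-V|>\omega V)\le\eps\delta.
\end{equation}
Substituting these definitions into \eqref{eq:thr} gives the identity
\begin{equation}\label{eq:identity}
\widehat C_\alpha-\bar u^\top\mu^0-z\|\bar u\|_\Sigma
=\frac z2(1-\|\bar u\|_\Sigma)^2+\frac z2\Big(V-\frac{\widehat V}{1+\omega}\Big)+(U'+\omega v_*)+(U+t).
\end{equation}
With probability at least $1-\delta$, all four terms on the right are nonnegative. In that case $\widehat C_\alpha\ge\bar u^\top\mu^0+z\|\bar u\|_\Sigma$, which implies $R_0(\hat\phi_\alpha)\le\alpha$.
\end{proof}

The only sample size requirement is $\eps N\ge4$, which does not involve $\alpha$, $\delta$ or $d$.

\section{Theoretical analysis}\label{sec:theory}

Proposition \ref{prop:valid} gives the first NP oracle inequality, so we turn to the type II error.

\subsection{A geometric lemma}

For $b\neq0$, let $g(b)=\Delta-b^\top\mu_d/\|b\|_\Sigma\ge0$. This is the separation between the classes that is lost by projecting on $b$. The next lemma replaces the margin assumption and the detection condition.

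\begin{lemma}\label{lem:geom}
Let $\phi(x)=\1(b^\top x>b^\top\mu^0+q\|b\|_\Sigma)$. Then $R_0(\phi)=\Phi(-q)$ and $R_1(\phi)=\Phi(q-\Delta+g(b))$. Moreover,
\[
\Big\|\frac b{\|b\|_\Sigma}-\frac\beta\Delta\Big\|_\Sigma^2=\frac{2g(b)}\Delta .
\]
If $\|b-a\beta\|_\Sigma^2\le r\|a\beta\|_\Sigma^2$ for some $a>0$ and $r<1$, then $g(b)\le\Delta r(1+r)/2$.
\end{lemma}

\begin{proof}
The error formulas hold because $b^\top X$ is normal in each class. Let $\vartheta$ be the angle between $b$ and $\beta$ in the $\Sigma$-inner product. Then $g(b)=\Delta(1-\cos\vartheta)$, which gives the display. Under the last hypothesis, $\vartheta$ is acute and $\sin^2\vartheta\le r$. Finally, $1-\sqrt{1-r}\le r(1+r)/2$.
\end{proof}

\subsection{Growth conditions and two technical lemmas}

Limits are taken along sequences of $(n_0,n_1,d,s,\eps)$.

\begin{assumption}\label{ass:1}
$d/s\to\infty$ and $H/N\to0$.
\end{assumption}

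\begin{assumption}\label{ass:2}
$\eps\to0$, $\log(ed/s)\ge\eps^{-3}$ and $H\le\eps^{10}N$.
\end{assumption}

Assumption \ref{ass:1} allows $s$ to be fixed and $n_0/n_1$ to tend to $0$ or $\infty$. Assumption \ref{ass:2} only asks that $\eps$ decrease slowly. Under Assumption \ref{ass:1}, it is met by $\eps=\max\{(\log(ed/s))^{-1/3},(H/N)^{1/10}\}$. Knowledge of $s$ is not essential. For example, as $d\wedge N\to\infty$, the choice $\eps=1/\log\log(d\wedge N)$ works for all $s\le d^{0.99}$ with $H\le N/\log N$.

The next two lemmas hold under both assumptions, along any sequence $\theta\in\Theta_s$. Write $\bar g=K^{-1}\sum_kg(b_k)$.

\begin{lemma}\label{lem:thr}
For any predictable sequence with $\bar g=o_P(1)$, the classifier \eqref{eq:thr} satisfies
\[
\Phi^{-1}(R_1(\hat\phi_\alpha))\le z-\Delta+(z_\delta+Z)\,v+\bar g+o_P(v+\bar g),
\]
where $Z$ converges in distribution to $\cN(0,1)$.
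\end{lemma}

\begin{lemma}\label{lem:dir}
The directions \eqref{eq:bk} satisfy $\bar g\le(1+o_P(1))\,\kappa H/\Delta$.
\end{lemma}

Lemma \ref{lem:dir} may be surprising, since the early directions see little data. Averaging their separate worst-case errors would indeed cost a logarithmic factor. But no single parameter is the worst case at every stage, and the regret bound for exponential weights controls the cumulative error directly.

\subsection{NP oracle inequalities and their optimality}

\begin{theorem}\label{thm:upper}
Suppose Assumptions \ref{ass:1} and \ref{ass:2} hold, and fix $\eta\in(0,1)$. Far enough along the sequence, for every $\theta\in\Theta_s$, the \texttt{NP-seqLDA} classifier satisfies
\begin{align*}
\text{(I)}\quad& R_0(\hat\phi_\alpha)\le\alpha&&\text{with probability at least }1-\delta,\\
\text{(II)}\quad& R_1(\hat\phi_\alpha)-R_1(\phi^*_\alpha)\le(1+\eta)\rho(\theta)&&\text{with probability at least }1-\gamma.
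\end{align*}
In particular, both hold with probability at least $1-\delta-\gamma$.
\end{theorem}

\begin{proof}
Part (I) is Proposition \ref{prop:valid}. For (II), take any sequence $\theta\in\Theta_s$ and let $\rho'=\rho/\varphi(\Delta-z)$, which tends to $0$. The event $Z\le z_\gamma+\eta(z_\delta+z_\gamma)/2$ has limiting probability strictly above $1-\gamma$. On this event, Lemmas \ref{lem:thr} and \ref{lem:dir} give
\[
R_1(\hat\phi_\alpha)\le\Phi\big(z-\Delta+(1+\eta/2+o_P(1))\rho'\big)=R_1(\phi_\alpha^*)+(1+\eta/2+o_P(1))\rho .
\]
The sequence was arbitrary, so the conclusion is uniform over $\Theta_s$.
\end{proof}

\begin{theorem}\label{thm:lower}
Suppose Assumption \ref{ass:1} holds. Let $\hat\phi$ be any sequence of trained classifiers, possibly nonlinear or randomized, with $\limsup\,\sup_{\theta\in\Theta_s}\p_\theta(R_0(\hat\phi)>\alpha)\le\delta$. Then for every $\eta\in(0,1)$,
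\begin{equation}\label{eq:lower}
\liminf\ \sup_{\theta\in\Theta_s}\p_\theta\Big(R_1(\hat\phi)-R_1(\phi^*_\alpha)>(1-\eta)\rho(\theta)\Big)>\gamma.
\end{equation}
\end{theorem}

Thus $\rho$ is the asymptotic minimax $(1-\gamma)$-quantile of the excess type II error. Since \texttt{NP-seqLDA} does not depend on $\gamma$, it is optimal for every $\gamma<1-\delta$. The order of $\rho$ is
\[
n_0^{-1/2}+\frac{s\log(ed/s)}{n_0\wedge n_1}.
\]
For comparison, with comparable sample sizes and $\lambda_1\asymp\sqrt{\log d/n}$, the bound \eqref{eq:old} has order $n^{-1/4}+s^2\log d/\sqrt n$. That bound vanishes only if $s^2\log d=o(\sqrt n)$, whereas $\rho$ vanishes when $s\log(ed/s)=o(n)$.

Theorem \ref{thm:lower} asks only for asymptotic type I control over sparse models. Proposition \ref{prop:valid} gives finite-sample control over all LDA models. The stronger guarantee therefore costs no power to first order.

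\section{The cost of sample splitting}\label{sec:split}

We now return to \texttt{NP-sLDA}. It leaves out $n_0'$ class $0$ observations and trains on the remaining $n'=n-n_0'$ observations. Code their labels as $y_i=-n'/(n_0-n_0')$ for class $0$ and $y_i=n'/n_1$ for class $1$. The direction $\hat\beta$ is the slope in a minimizer of
\[
\frac1{n'}\sum_i(y_i-b_0-x_i^\top b)^2+\lambda_1\|b\|_1 .
\]
The umbrella algorithm thresholds $\hat\beta^\top x$ at the $k^*$-th smallest left-out score, where
\[
k^*=\min\{k\le n_0':\p(\mathrm{Bin}(n_0',1-\alpha)\ge k)\le\delta\}.
\]
This order exists when $n_0'\ge\log\delta/\log(1-\alpha)$. Denote the classifier by $\hat\phi_{k^*}$ and let $N'=(n_0-n_0')\wedge n_1$.

Lemma \ref{lem:geom} and standard lasso arguments \citep{bickel2009,geer2009} improve \eqref{eq:old} for this same classifier, in finite samples.

\begin{proposition}\label{prop:slda}
Let $\theta\in\Theta_s$ and $\max_j\Sigma_{jj}\le M$, where $M\geq1$. Suppose that either
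\begin{itemize}
\item[i)] $\lambda_{\min}(\Sigma)\ge1/M$, or
\item[ii)] $\|\Sigma_{AA}^{-1}\|_\infty\le M$ and $\|\Sigma_{A^cA}\Sigma_{AA}^{-1}\|_\infty\le1-1/M$.
\end{itemize}
There is a constant $C=C(\alpha,M,\Delta_-,\Delta_+)$ with the following property. If $\delta'\in(0,1/2)$, $k^*$ exists, $\lambda_1\ge C\sqrt{\log(d/\delta')/N'}$ and $s\lambda_1^2\le1/C$, then with probability at least $1-\delta-\delta'$,
\[
R_0(\hat\phi_{k^*})\le\alpha,\qquad R_1(\hat\phi_{k^*})-R_1(\phi^*_\alpha)\le C\left\{\sqrt{\frac{\log(1/(\delta\delta'))}{n_0'}}+s\lambda_1^2\right\}.
\]
\end{proposition}

Case ii) is the design condition of \citet{tong2020}. No minimum signal or detection condition is needed. With a half-half split, the smallest admissible $\lambda_1$ and $\log(ed/s)\asymp\log d$, the bound has the same order as $\rho$. The constant, however, is larger.

\begin{proposition}\label{prop:split}
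Suppose Assumption \ref{ass:1} holds and fix $\tau\in(0,1)$. Train any nonzero linear score on $\lfloor\tau n_0\rfloor$ class $0$ observations and all class $1$ observations. Apply the umbrella algorithm to the remaining observations. The resulting classifier satisfies \eqref{eq:lower} with $v$ and $\kappa$ in \eqref{eq:rho} replaced by
\[
v_\tau=\frac1{\varphi(z)}\sqrt{\frac{\alpha(1-\alpha)}{(1-\tau)n_0}},\qquad \kappa_\tau=\frac1{\tau n_0}+\frac1{n_1}+\frac{\Delta^2}{\tau n_0+n_1}.
\]
\end{proposition}

Clearly $\kappa_\tau>\kappa$. For $G\sim\cN(0,1)$, Bessel's inequality for $\1(G>z)-\alpha$ against $G$ and $(G^2-1)/\sqrt2$ gives $\alpha(1-\alpha)\ge\varphi(z)^2(1+z^2/2)$. Hence $v_\tau\ge v/\sqrt{1-\tau}$. As an example, take $\alpha=.05$, $\tau=1/2$ and a scarce class $0$, so that $n_0/n_1\to0$. Then the threshold term is about $2.99$ times its minimax value and the direction term is doubled.

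\section{Discussion}\label{sec:disc}

We have found the minimax loss of power in sparse LDA and attained it with a finite-sample type I guarantee. Three limitations remain. First, the directions \eqref{eq:bk} enumerate supports, so \texttt{NP-seqLDA} does not run in polynomial time. The thresholding rule is inexpensive and accepts any predictable directions, but we do not know an efficient learner that attains Lemma \ref{lem:dir} for arbitrary $\Sigma$. Second, the sharp constant is asymptotic, and the exponents in Assumption \ref{ass:2} were chosen for ease of proof. Third, we kept $\alpha$ and $\delta$ fixed and $\Delta$ in a compact interval. Vanishing levels and unequal class covariances would need further work.

\appendix

\section{Additional lemmas}

\begin{lemma}\label{lem:gauss}
Let $\widehat\Sigma$ be the average of $f$ outer products of independent $\cN(0,\Sigma)$ vectors.
\begin{itemize}
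\item[i)] \citep[Theorem II.13]{davidson2001} Let $E$ be a subspace of dimension $j\le f$ and let $x>0$. With probability at least $1-2e^{-x^2/2}$, we have $|\|h\|_{\widehat\Sigma}-\|h\|_\Sigma|\le\|h\|_\Sigma(\sqrt j+x)/\sqrt f$ for all $h\in E$.
\item[ii)] \citep[Theorem 1]{raskutti2010} For universal $c,C$, with probability at least $1-Ce^{-cf}$, we have $\|h\|_{\widehat\Sigma}\ge\frac14\|h\|_\Sigma-9\sqrt{\max_j\Sigma_{jj}\,(\log d)/f}\,\|h\|_1$ for all $h\in\mathbb{R}^d$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:score}
Let $\hat\mu_d$ and $\widehat\Sigma$ be the mean difference and pooled covariance of a sample with class sizes $k_0,k_1\ge2$. Put $f=k_0+k_1-2$, $\kappa'=1/k_0+1/k_1+\Delta^2/f$ and $\xi=\widehat\Sigma\beta-\hat\mu_d$. Then for every $h$,
\[
\E h^\top\xi=0,\qquad \operatorname{Var}(h^\top\xi)=\kappa'\|h\|_\Sigma^2+\frac{(h^\top\mu_d)^2}{f},\qquad \|h^\top\xi\|_{\psi_1}\le C\sqrt{\kappa'}\,\|h\|_\Sigma .
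\]
\end{lemma}

\begin{proof}
The variable $h^\top\hat\mu_d$ is normal with mean $h^\top\mu_d$ and variance $(1/k_0+1/k_1)\|h\|_\Sigma^2$. It is independent of $h^\top\widehat\Sigma\beta$, which is an average of $f$ i.i.d. products of two centered normal variables. Each product has mean $h^\top\mu_d$, variance $\Delta^2\|h\|_\Sigma^2+(h^\top\mu_d)^2$ and $\psi_1$-norm at most $C\Delta\|h\|_\Sigma$. The last claim follows from Bernstein's inequality.
\end{proof}

\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:thr}]
We use the notation from the proof of Proposition \ref{prop:valid}. Assumption \ref{ass:2} gives $N\ge\eps^{-13}$. Since $e_0=O(1/(\eps n))$ and $v\ge n^{-1/2}$, we have $\omega\to0$ and $e_0/\eps=o(v)$. By Lemma \ref{lem:geom} and \eqref{eq:sigma},
\[
\Big\|\bar u-\frac\beta\Delta\Big\|_\Sigma^2+V=\frac1K\sum_k\Big\|u_k-\frac\beta\Delta\Big\|_\Sigma^2
\le(1+\eps)\frac{2\bar g}\Delta+\frac{1+\eps^{-1}}K\sum_k(\sigma_k-1)^2=(1+\eps)\frac{2\bar g}\Delta+o_P(v).
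\]
Hence $V=O_P(v+\bar g)$. By the last part of Lemma \ref{lem:geom}, also $g(\bar u)\le\bar g+o_P(v+\bar g)$. Next,
\[
\frac1K\sum_k\sigma_k\ \ge\ \|\bar u\|_\Sigma\ \ge\ \frac{\bar u^\top\mu_d}\Delta=\frac1K\sum_k\sigma_k\Big(1-\frac{g(b_k)}\Delta\Big)\ \ge\ 1-\frac{\bar g}\Delta-\frac1K\sum_k|\sigma_k-1|,
\]
so $(1-\|\bar u\|_\Sigma)^2=o_P(v+\bar g)$. Together with \eqref{eq:cheb}, these bounds show that the right side of \eqref{eq:identity} is $U+t+o_P(v+\bar g)$.

By \eqref{eq:sizes}, $v_*/v\to1$ and $K\nu\to\infty$. Thus $Z=U/v$ is asymptotically standard normal and $t/v\to z_\delta$. Divide \eqref{eq:identity} by $\|\bar u\|_\Sigma=1+o_P(1)$ and apply the formula for $R_1$ in Lemma \ref{lem:geom}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dir}]
In this proof $\|\cdot\|=\|\cdot\|_\Sigma$, and $u=b-\beta$ denotes the error of a vector $b$. Assumption \ref{ass:2} gives $s\le\bar s$ and $1\le s\le\eps^3H$.

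\medskip\noindent\textbf{Step 1: the pilot.} We show that the following hold with probability tending to one.
\begin{itemize}
\item[(P1)] $\widetilde\Delta^2=\Delta^2+O(\eps^{9/2})$.
\item[(P2)] Every $b\in\mathcal B$ has $\|u\|^2\le C\eps^4$ and $(u^\top\mu_d)^2\le C\eps^4\|u\|^2+C\eps H/N$.
\item[(P3)] Some $b^\circ\in\mathcal B$ has $\|b^\circ-\beta\|^2\le C\eps H/N$ and $\log(1/\pi(b^\circ))\le(1+C\eps)H$.
\end{itemize}

Let $\bar H=\bar s\log(ed/\bar s)$, so that $H\le\bar H\le\eps^{10}N$. There are at most $e^{\bar H}$ sets $S$ of size $\bar s$. For each of them, consider the vectors supported on $S\cup A$. Apply Lemma \ref{lem:gauss} i) and the bound $\p(\chi_j>\sqrt j+x)\le e^{-x^2/2}$, both with $x=2\sqrt{\bar H}$. With probability at least $1-3e^{-H}$,
\begin{equation}\label{eq:rip}
|h^\top(\widetilde\Sigma-\Sigma)h'|\le C\eps^{9/2}\|h\|\|h'\|,\qquad |h^\top(\tilde\mu_d-\mu_d)|\le C\eps^{9/2}\|h\|
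\end{equation}
whenever $h$ and $h'$ are supported on a common set $S\cup A$. We work on this event.

Let $\tilde\xi=\widetilde\Sigma\beta-\tilde\mu_d$. By Lemma \ref{lem:score}, $\E(\beta^\top\tilde\xi)^2\le C/(\eps N)$. So with probability tending to one, $(\beta^\top\tilde\xi)^2\le1/(\eps^2N)\le\eps H/N$. For an $\bar s$-sparse $b$ with $\|u\|\le1$, expanding around $\beta$ and using \eqref{eq:rip} gives
\begin{equation}\label{eq:scale}
b^\top(\widetilde\Sigma b-\tilde\mu_d)=u^\top\mu_d+\|u\|^2+\beta^\top\tilde\xi+O(\eps^{9/2}\|u\|).
\end{equation}

Fix $S\supset A$ with $|S|=s$. The real vector $x^*=\sqrt N\,\widetilde\Sigma_{SS}^{-1/2}\tilde\xi_S$ would give $b'=\beta$ in \eqref{eq:cand}. By \eqref{eq:rip} and Lemma \ref{lem:score},
\[
\|x^*\|_2^2\le2N\,\tilde\xi_S^\top\Sigma_{SS}^{-1}\tilde\xi_S=O_P(s/\eps).
\]
So $\|x^*\|_2\le\sqrt s/\eps$ with probability tending to one. Rounding the coordinates of $x^*$ toward zero then gives an admissible $x$ with $\|b'-\beta\|^2\le2s/N$. By \eqref{eq:scale}, the rescaling factor in \eqref{eq:cand} is $1+O(\|b'-\beta\|+|\beta^\top\tilde\xi|)$. The resulting candidate $b^\circ$ has $\|b^\circ-\beta\|^2\le C\eps H/N$ and
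\[
\log(1/\pi(b^\circ))\le H+s\log(10/\eps)\le(1+C\eps)H.
\]

By \eqref{eq:rip}, every candidate satisfies $|\widetilde L(b)-L(b)|\le C\eps^{9/2}(1+\|u\|^2)$. Therefore
\[
\widetilde L(b)\ge-\tfrac12\Delta^2+\tfrac14\|u\|^2-C\eps^{9/2},\qquad \widetilde L(b^\circ)\le-\tfrac12\Delta^2+C\eps^{9/2}.
\]
This proves (P1) and the first part of (P2). It also shows that $b^\circ\in\mathcal B$, which proves (P3). The left side of \eqref{eq:scale} vanishes for every candidate, and this gives the second part of (P2).

\medskip\noindent\textbf{Step 2: one batch.} Condition on a pilot that satisfies (P1)--(P3). Let $\kappa'=1/m_0+1/m_1+\Delta^2/\nu$. By (P1) and \eqref{eq:sizes},
\begin{equation}\label{eq:lam}
\lambda\kappa'=1-\eps+O(\eps^{9/2}),\qquad K\lambda=\frac{1+O(\eps)}{\kappa}\asymp N,\qquad \lambda\asymp\frac1\eps,\qquad \lambda\le\nu.
\end{equation}
Write $\langle\cdot\rangle$ for the average over $b\sim w_k$, and $\E_k$ for the expectation given the batches before $k$. With $\xi_k=\widehat\Sigma_k\beta-\hat\mu_{d,k}$, define
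\[
J_k(b)=\lambda\{L_k(\beta)-L_k(b)\}=-\lambda u^\top\xi_k-\frac\lambda2\|u\|^2_{\widehat\Sigma_k},\qquad D_k=J_k-\langle J_k\rangle,\qquad a_k=\lambda\langle\|u\|^2\rangle .
\]
Since $\log x\le x-1$ and $\langle D_k\rangle=0$,
\begin{equation}\label{eq:B}
B_k:=-\langle J_k\rangle-\langle e^{D_k}-1-D_k\rangle\le-\log\langle e^{J_k}\rangle .
\end{equation}

By (P2), $\sqrt\lambda\|u\|\le C\eps^{3/2}$ on $\mathcal B$. By Lemma \ref{lem:score}, the linear term of $J_k(b)$ has $\psi_1$-norm at most $C\sqrt\lambda\|u\|$. The quadratic term has $\psi_1$-norm at most $C\lambda\|u\|^2\le C\eps^{3/2}\sqrt\lambda\|u\|$. Hence
\[
\|D_k(b)\|_{\psi_1}\le C(\sqrt\lambda\|u\|+\sqrt{a_k})\le C\eps^{3/2},
\]
and for small $\eps$,
\begin{equation}\label{eq:third}
\E_k\big\langle|D_k|^3e^{|D_k|}+D_k^4e^{2|D_k|}\big\rangle\le C\eps^{3/2}a_k .
\end{equation}
The linear part of $D_k(b)$ is $-\lambda(b-b_k)^\top\xi_k$. By Cauchy-Schwarz, the remaining part changes $\E_k\langle D_k^2\rangle$ by at most $C\eps^{3/2}a_k$. So Lemma \ref{lem:score}, (P2) and \eqref{eq:lam} give
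\begin{align*}
\E_k\langle D_k^2\rangle&\le\lambda^2\kappa'\langle\|b-b_k\|^2\rangle+\frac{\lambda^2}\nu\langle(u^\top\mu_d)^2\rangle+C\eps^{3/2}a_k\\
&\le\lambda\kappa'\big(a_k-\lambda\|b_k-\beta\|^2\big)+C\eps^{3/2}a_k+C\eps H/K .
\end{align*}
Now use $\E_k\langle J_k\rangle=-a_k/2$, the inequality $e^x-1-x\le x^2/2+|x|^3e^{|x|}$, and \eqref{eq:third}. For small $\eps$ we obtain
\begin{equation}\label{eq:drift}
\E_kB_k\ge(1-2\eps)\frac\lambda2\|b_k-\beta\|^2+\frac\eps4a_k-\frac{C\eps H}K .
\end{equation}
Likewise, $0\le e^x-1-x\le x^2e^{|x|}$ and \eqref{eq:third} give $\E_kB_k^2\le Ca_k$.

\medskip\noindent\textbf{Step 3: summation.} The weights telescope, so
\[
\prod_k\langle e^{J_k}\rangle=\frac{\sum_{b\in\mathcal B}\pi(b)\exp\{\sum_kJ_k(b)\}}{\sum_{b\in\mathcal B}\pi(b)}\ge\pi(b^\circ)\exp\Big\{\sum_kJ_k(b^\circ)\Big\}.
\]
With \eqref{eq:B} and (P3), this gives
\begin{equation}\label{eq:regret}
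\sum_kB_k\le(1+C\eps)H-\sum_kJ_k(b^\circ).
\end{equation}
The $J_k(b^\circ)$ are i.i.d. The absolute mean and the variance of their sum are at most $CK\lambda\|b^\circ-\beta\|^2\le C\eps H$. So the right side of \eqref{eq:regret} is $(1+o_P(1))H$ and has mean at most $CH$.

Taking expectations in \eqref{eq:drift} and \eqref{eq:regret} yields $\sum_k\E a_k\le CH/\eps$. The martingale $\sum_k(B_k-\E_kB_k)$ therefore has variance at most $CH/\eps\le C\eps^2H^2$, and it is $o_P(H)$. Thus $\sum_k\E_kB_k\le(1+o_P(1))H$. By \eqref{eq:drift} and \eqref{eq:lam},
\[
\frac1K\sum_k\|b_k-\beta\|^2\le(2+o_P(1))\,\kappa H .
\]
These bounds are uniform over pilots that satisfy (P1)--(P3). Finally, $\|b_k-\beta\|^2\le C\eps^4$ by (P2) and convexity. Lemma \ref{lem:geom} then gives $g(b_k)\le(1+C\eps^4)\|b_k-\beta\|^2/(2\Delta)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
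We perturb a base model in two ways at once. One perturbation moves the class $0$ quantile by an amount that is hard to detect. The other tilts the direction on a support that cannot be located.

Fix $\Delta_0\in(\Delta_-,\Delta_+)$, and evaluate $\kappa$ and $\rho$ at $\Delta_0$. Every model below has Mahalanobis distance $\Delta_0+o(1)$, so this changes $\rho$ only by a factor $1+o(1)$. Let $h=(1-\eta/2)(z_\delta+z_\gamma)$.

\medskip\noindent\textbf{Step 1: the models.} Put $\pi_y=n_y/n$ and
\[
a=\frac{\pi_0\pi_1\Delta_0}{1+\pi_0\pi_1\Delta_0^2},\qquad \ell_y(t)=y-at-\pi_1(1-a\Delta_0).
\]
Then $|\ell_y(t)|\le C\pi_{1-y}(1+|t|)$. For $w\in\mathbb{R}^{d-1}$, let $\mathcal M(m,\sigma,w)$ be the model
\[
(T\mid Y=0)\sim\cN(m,\sigma^2),\qquad (T\mid Y=1)\sim\cN(\Delta_0,\sigma^2),\qquad (W\mid T,Y)\sim\cN(\ell_Y(T)w,I_{d-1}).
\]
In the coordinates $(T,W+aTw)$, both classes are Gaussian with covariance $\mathrm{diag}(\sigma^2,I_{d-1})$, and the mean difference is $(\Delta_0-m,w)$. So this is an LDA model with $\Delta^2=(\Delta_0-m)^2/\sigma^2+\|w\|_2^2$. Its oracle score is
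\begin{equation}\label{eq:oracle-score}
\Big(\frac{\Delta_0-m}{\sigma^2}+a\|w\|_2^2\Big)T+w^\top W .
\end{equation}

Choose $s$ disjoint groups of $M=\lfloor(d-1)/s\rfloor$ coordinates of $W$. Under our prior, $w$ has one nonzero entry in each group. Its position is uniform and independent across groups, and its value is $\zeta=\{2(1-\eta/2)\kappa\log M\}^{1/2}$. Thus
\[
r^2:=\|w\|_2^2=s\zeta^2=(2-\eta+o(1))\,\kappa H\to0 .
\]
Set
\[
m=\frac h{n_0v},\qquad \sigma=1+\frac{hz}{2nv}.
\]
Then $m$ and $\sigma-1$ are $O(v)$, and
\begin{equation}\label{eq:shift}
m+z\sigma=z+hv,\qquad n_0m^2+2n(\sigma-1)^2=h^2 .
\end{equation}
Let $\varsigma=1+O(v)$ solve
\[
(\Delta_0+ar^2)\varsigma-ar^2\varsigma^2=(\Delta_0-m)/\sigma^2 .
\]
Such a root exists because the left side equals $\Delta_0$ at $\varsigma=1$ and has derivative $\Delta_0+o(1)$ on $[0,2]$. Define
\[
\mathcal A_w=\mathcal M(0,1,w),\qquad \mathcal A'_w=\mathcal M(m,\sigma,\varsigma w).
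\]

The observed features are $X_1=T$ and $X_{j+1}=W_j+T(\Delta_0+ar^2)/(s\zeta)$. In these coordinates the score \eqref{eq:oracle-score} has coefficient zero on $X_1$, under both $\mathcal A_w$ and $\mathcal A'_w$. Hence both models eventually belong to $\Theta_s$. The change of coordinates is invertible and is the same for all these models, so we may regard $(T,W)$ as observed.

\medskip\noindent\textbf{Step 2: the shift of the quantile is hard to detect.} Let $\mathcal I=\sum_{i=1}^n\ell_{Y_i}(T_i)^2$. Its mean is at most $CN$ in all the models above. The Kullback-Leibler divergence between the sample laws of $\mathcal A'_w$ and $\mathcal M(m,\sigma,w)$ is
\[
\tfrac12(\varsigma-1)^2r^2\,\E\mathcal I=O(v^2H)=O(H/n_0)\to0 .
\]
Their total variation distance therefore tends to zero.

The likelihood ratio of $\mathcal M(m,\sigma,w)$ to $\mathcal A_w$ involves only the $T_i$ and does not depend on $w$. Under $\mathcal A_w$, the variables $\epsilon_i=T_i-\Delta_0Y_i$ are i.i.d. standard normal. By Taylor expansion and \eqref{eq:shift}, the log-likelihood ratio is
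\[
m\sum_{i:Y_i=0}\epsilon_i+(\sigma-1)\sum_{i=1}^n(\epsilon_i^2-1)-\frac{h^2}2+o_P(1),
\]
which converges in distribution to $\cN(-h^2/2,h^2)$. By Le Cam's third lemma, its limit under $\mathcal M(m,\sigma,w)$ is $\cN(h^2/2,h^2)$.

Let $E_w$ be the event that $\hat\phi$ has type I error at most $\alpha$ in the model $\mathcal A'_w$. By hypothesis, it has probability at least $1-\delta-o(1)$ under $\mathcal A'_w$. The Neyman-Pearson Lemma now gives
\begin{equation}\label{eq:Ew}
\liminf\ \min_w\p_{\mathcal A_w}(E_w)\ge\Phi(z_\delta-h)>\gamma .
\end{equation}

\medskip\noindent\textbf{Step 3: the tilt cannot be located.} Draw $w$ from the prior and the data from $\mathcal A_w$. We claim that every unit vector $\hat e$ computed from the data, and possibly from independent randomness, satisfies
\begin{equation}\label{eq:nothing}
w^\top\hat e=o_P(r).
\end{equation}

Here $\E\mathcal I=n\{a^2+\pi_0\pi_1(1-a\Delta_0)^2\}=1/\kappa$ and $\operatorname{Var}(\mathcal I)\le C/\kappa$. Hence $\kappa\mathcal I\to1$ in probability. Given the $T_i$, the statistic
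\[
\mathcal Z=\mathcal I^{-1/2}\sum_i\ell_{Y_i}(T_i)W_i\sim\cN(\sqrt{\mathcal I}\,w,I_{d-1})
\]
is sufficient for $w$. Within a group, the posterior probability $p_j$ that $w_j\ne0$ is proportional to $\exp(\zeta\sqrt{\mathcal I}\,\mathcal Z_j)$.

Let $j^*$ be the true position in the first group. In probability, $\mathcal Z_{j^*}/\sqrt{2\log M}\to\sqrt{1-\eta/2}$, while the maximum of $\mathcal Z_j/\sqrt{2\log M}$ over the rest of the group tends to $1$. Since $\zeta\sqrt{\mathcal I}\to\infty$, it follows that $\E p_{j^*}\to0$. By symmetry between groups, $\E\sum_jp_j^2=s\,\E p_{j^*}$. Therefore
\[
\E|w^\top\hat e|\le\zeta\,\E\sum_jp_j|\hat e_j|\le\zeta\Big(\E\sum_jp_j^2\Big)^{1/2}=r\,(\E p_{j^*})^{1/2}=o(r),
\]
which proves \eqref{eq:nothing}.

\medskip\noindent\textbf{Step 4: an inequality for arbitrary classifiers.} Let $Q_0,Q_1$ be the class laws of $\mathcal M(0,1,0)$, and let $Q=Q_0+Q_1$. Then $dQ_1/dQ_0=C_\alpha e^{\Delta_0(T-z)}$, where $C_\alpha=\varphi(z-\Delta_0)/\varphi(z)$. For a classifier $\phi$, put
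\[
f=\phi-\1(T>z),\qquad D=|T-z|\wedge1,\qquad \mathcal E=C_\alpha\int f\,dQ_0-\int f\,dQ_1 .
\]
Since $f\le0$ on $\{T>z\}$ and $f\ge0$ elsewhere, $\mathcal E\ge c\int|f|D\,dQ$.

Let $F=1$, or let $F=|\ell_y(T)\,e^\top W|$ for a unit vector $e$. For $x\in(0,1)$, H\"older's inequality and $|f|\le1$ give
\[
\int|f|F\,dQ\le\int_{D\le x}F\,dQ+\Big(\int|f|D\,dQ\Big)^{2/3}\Big(\int_{D>x}\frac{F^3}{D^2}\,dQ\Big)^{1/3}\le Cx+C\mathcal E^{2/3}x^{-1/3}.
\]
Taking $x=\sqrt{\mathcal E}$ yields $\int|f|F\,dQ\le C\sqrt{\mathcal E}$. This bound is immediate if $\mathcal E=0$ or $\mathcal E\ge1$. With $c_y=\int f\,\ell_y(T)W\,dQ_y$, we conclude that
\begin{equation}\label{eq:coef}
\|c_y\|_2\le C\mathcal E^{1/2},\qquad \|f\|_{L^2(Q_y)}\le C\mathcal E^{1/4}.
\end{equation}

Next we expand the class laws around $Q_0$ and $Q_1$. The class $0$ law of $\mathcal A'_w$ has $Q_0$-density $\Lambda_1\Lambda_2$. Here $\Lambda_1(T)$ is the density ratio of $\cN(m,\sigma^2)$ to $\cN(0,1)$, and
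\[
\Lambda_2=\exp\{\varsigma\ell_0w^\top W-\varsigma^2\ell_0^2r^2/2\},\qquad \ell_0=\ell_0(T).
\]
Write
\[
\Lambda_1\Lambda_2-1-\ell_0w^\top W=(\Lambda_1-1)\Lambda_2+(\Lambda_2-1-\varsigma\ell_0w^\top W)+(\varsigma-1)\ell_0w^\top W .
\]
Integrating over $W$ first, the squared $L^2(Q_0)$ norms of the three terms are
\[
\E\big[(\Lambda_1-1)^2e^{\varsigma^2\ell_0^2r^2}\big]=O(v^2),\qquad \E\big[e^{\varsigma^2\ell_0^2r^2}-1-\varsigma^2\ell_0^2r^2\big]=O(r^4),\qquad O(v^2r^2).
\]
So the density is $1+\ell_0(T)w^\top W$, up to a remainder of $L^2(Q_0)$ norm $O(v+r^2)=O(\rho)$. In the same way, the class $1$ law of $\mathcal A_w$ has $Q_1$-density $1+\ell_1(T)w^\top W$, up to a remainder of $L^2(Q_1)$ norm $O(\rho)$. By Cauchy-Schwarz, \eqref{eq:shift} and \eqref{eq:coef},
\begin{align*}
R_0^{\mathcal A'_w}(\phi)&=1-\Phi(z-hv/\sigma)+\int f\,dQ_0+w^\top c_0+O(\rho\,\mathcal E^{1/4}),\\
R_1^{\mathcal A_w}(\phi)&=\Phi(z-\Delta_0)-\int f\,dQ_1-w^\top c_1+O(\rho\,\mathcal E^{1/4}),
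\end{align*}
where the superscript names the model.

Let $e(\phi)$ be a unit vector parallel to $C_\alpha c_0-c_1$, or a fixed unit vector if that difference is zero. It does not depend on $w$. Suppose that $R_0^{\mathcal A'_w}(\phi)\le\alpha$. Adding the nonpositive quantity $C_\alpha\{R_0^{\mathcal A'_w}(\phi)-\alpha\}$ to the second expansion gives
\begin{align}
R_1^{\mathcal A_w}(\phi)-\Phi(z-\Delta_0)
&\ge(1-o(1))\varphi(z-\Delta_0)hv+\mathcal E-C|w^\top e(\phi)|\,\mathcal E^{1/2}-C\rho\,\mathcal E^{1/4}\notag\\
&\ge(1-o(1))\varphi(z-\Delta_0)hv-C(w^\top e(\phi))^2-C\rho^{4/3}.\label{eq:key}
\end{align}
The last step is Young's inequality. The bound is uniform in $\phi$ and $w$.

\medskip\noindent\textbf{Step 5: conclusion.} The oracle type II error in the model $\mathcal A_w$ is
\[
\Phi\Big(z-\sqrt{\Delta_0^2+r^2}\Big)=\Phi(z-\Delta_0)-(1+o(1))\,\varphi(z-\Delta_0)\frac{r^2}{2\Delta_0}.
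\]
Draw $w$ from the prior and the data from $\mathcal A_w$. On the event $E_w$, apply \eqref{eq:key}, and then \eqref{eq:nothing} with $\hat e=e(\hat\phi)$. The excess type II error is at least
\[
\varphi(z-\Delta_0)\Big(hv+\frac{r^2}{2\Delta_0}\Big)-o_P(\rho)=(1-\eta/2-o_P(1))\,\rho .
\]
By \eqref{eq:Ew}, the probability that it exceeds $(1-\eta)\rho(\theta)$ has lower limit above $\gamma$. The supremum over $\Theta_s$ is at least this prior average.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:slda}]
Let $\kappa_0=1-1/M$. In both cases, every $h\in\mathbb{R}^d$ satisfies
\begin{equation}\label{eq:compat}
\|h_A\|_1\le\kappa_0\|h_{A^c}\|_1+\sqrt{Ms}\,\|h\|_\Sigma .
\end{equation}
In case i) this is Cauchy-Schwarz. In case ii), let $x_A=\Sigma_{AA}^{-1}\operatorname{sign}(h_A)$ and $x_{A^c}=0$. Then $x^\top\Sigma h\ge\|h_A\|_1-\kappa_0\|h_{A^c}\|_1$ and $\|x\|_\Sigma^2\le Ms$, which gives \eqref{eq:compat}.

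Let $\hat\mu_d$ and $\widehat\Sigma$ be computed from the training sample. Put $p=(n_0-n_0')n_1/n'^2$ and $q=(n'-2)/n'$. After the intercept is eliminated, $\hat\beta$ minimizes
\[
b^\top\widehat\Omega b-2b^\top\hat\mu_d+\lambda_1\|b\|_1,\qquad \widehat\Omega=q\widehat\Sigma+p\,\hat\mu_d\hat\mu_d^\top.
\]
Its target is $\beta^\circ=\beta/(q+p\Delta^2)$, for which $\|\beta^\circ\|_\Sigma\asymp1$ and
\[
\widehat\Omega\beta^\circ-\hat\mu_d=q(\widehat\Sigma-\Sigma)\beta^\circ+(p\,\hat\mu_d^\top\beta^\circ-1)(\hat\mu_d-\mu_d)+p\,\mu_d(\hat\mu_d-\mu_d)^\top\beta^\circ .
\]
Let $\iota=1/(4M)$, and note that $\|\mu_d\|_\infty\le\sqrt M\Delta$. Bernstein's inequality, Gaussian tails and a union bound give $2\|\widehat\Omega\beta^\circ-\hat\mu_d\|_\infty\le\iota\lambda_1$ with probability at least $1-\delta'/3$.

On this event, compare the objective at $\hat\beta$ and at $\beta^\circ$. With $h=\hat\beta-\beta^\circ$,
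\[
h^\top\widehat\Omega h+\iota\lambda_1\|h\|_1\le\lambda_1\{(1+2\iota)\|h_A\|_1-(1-2\iota)\|h_{A^c}\|_1\}\le2\lambda_1\sqrt{Ms}\,\|h\|_\Sigma .
\]
The last step uses \eqref{eq:compat} and $(1+2\iota)\kappa_0\le1-2\iota$. In particular, $\|h\|_1\le8M^{3/2}\sqrt s\,\|h\|_\Sigma$. The hypotheses make $N'/(s\log(d/\delta'))$ as large as we wish. So Lemma \ref{lem:gauss} ii) gives $h^\top\widehat\Omega h\ge c\|h\|_\Sigma^2$ outside a further event of probability $\delta'/3$. Hence $\|h\|_\Sigma^2\le Cs\lambda_1^2$, and $g(\hat\beta)\le Cs\lambda_1^2$ by Lemma \ref{lem:geom}.

Given the training sample with $\hat\beta\neq0$, the variable $U^*=1-R_0(\hat\phi_{k^*})$ is the $k^*$-th order statistic of $n_0'$ uniform variables. The definition of $k^*$ gives $\p(U^*<1-\alpha)\le\delta$. By Hoeffding's inequality,
\[
k^*\le n_0'(1-\alpha)+\sqrt{n_0'\log(1/\delta)/2}+1,
\]
and $U^*\le k^*/n_0'+\sqrt{\log(3/\delta')/(2n_0')}$ with probability at least $1-\delta'/3$. If these bounds do not force $U^*\le1-\alpha/2$, the claimed type II bound exceeds one for large $C$. Otherwise it follows from
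\begin{equation}\label{eq:umb}
R_1(\hat\phi_{k^*})=\Phi\big(\Phi^{-1}(U^*)-\Delta+g(\hat\beta)\big),
\end{equation}
because $\Phi$ is Lipschitz and $\Phi^{-1}$ is Lipschitz on $[1-\alpha,1-\alpha/2]$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:split}]
Use the prior and the models $\mathcal A_w$ from the proof of Theorem \ref{thm:lower}, built for the class sizes $\lfloor\tau n_0\rfloor$ and $n_1$. Then $r^2=(2-\eta+o(1))\kappa_\tau H$. Write the trained score as $\hat b^\top X=\hat c_1T+\hat c_2\,\hat e^\top W$ with $\|\hat e\|_2=1$.

This score is a linear combination of $T$ and $\hat e^\top(W+aTw)$. Within each class these two variables are independent with unit variance, and their mean differences are $\Delta_0$ and $w^\top\hat e$. By Cauchy-Schwarz and \eqref{eq:nothing},
\[
g(\hat b)\ge\sqrt{\Delta_0^2+r^2}-\sqrt{\Delta_0^2+(w^\top\hat e)^2}=(1-\eta/2-o_P(1))\,\kappa_\tau H/\Delta_0 .
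\]

By the binomial central limit theorem, $k^*=n_0'(1-\alpha)+(z_\delta+o(1))\sqrt{n_0'\alpha(1-\alpha)}$. The central limit theorem for uniform order statistics and the delta method then give $\Phi^{-1}(U^*)=z+(z_\delta+Z)v_\tau$, with $Z$ asymptotically standard normal. The event $Z>z_\gamma-\eta(z_\delta+z_\gamma)/2$ has limiting probability above $\gamma$. On this event, \eqref{eq:umb} with $\hat b$ in place of $\hat\beta$ shows that the excess type II error is at least
\[
(1-\eta/2-o_P(1))\,\varphi(\Delta_0-z)\{(z_\delta+z_\gamma)v_\tau+\kappa_\tau H/\Delta_0\}.
\]
Bounding the prior average by the supremum completes the proof.
\end{proof}

\end{document}
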